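\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tv}{\mathrm{tv}}
\DeclareMathOperator{\tr}{tr}

\title{Algorithmic Gaussianization by Stopping:\\
An Elementary Proof with No Covariance Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Derezi\'nski states that a sparse sketch of a data matrix $A$ is
close in total variation distance to a random design whose rows satisfy the
Hanson-Wright inequality and whose covariance approximates $A^\top A$. We give
a short proof from first principles. We build each row of the sketch one term
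at a time and, if its running sample covariance becomes too large, we finish
the row with random sign vectors. Since the decision to replace a term is made
before that term is seen, the covariance is preserved exactly, and one moment
generating function estimate gives the Hanson-Wright inequality. The argument
does not invoke the matrix Bernstein inequality, the Johnson-Lindenstrauss
lemma or the classical Hanson-Wright inequality, all of which enter the
original proof. It also gives a stronger statement, in which the design has
covariance exactly $A^\top A$.
\end{abstract}

\section{Introduction}
\label{s:intro}

Sketching replaces a tall $N\times d$ data matrix $A$ by a product $SA$, where
$S$ is a random $n\times N$ matrix and $n\ll N$. If $S$ has independent
$\mathcal N(0,1/n)$ entries, then $SA$ is distributed as
\[
  \tfrac1{\sqrt n}\,Z\,(A^\top A)^{1/2}
\]
for an $n\times d$ standard Gaussian matrix $Z$. The statistical theory of
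Gaussian designs therefore applies to the sketch, whatever the data. A sparse
$S$ is much cheaper to apply, and one would like to know how much of this
description survives.

Derezi\'nski \cite{D23} showed that much of it does, a phenomenon he named
Algorithmic Gaussianization. His main theorem covers a class of sparse sketches
that includes Leverage Score Sparsified (LESS) embeddings \cite{DLDM21}. It
says that, outside an event of small probability, $SA$ equals
$\frac1{\sqrt n}Z\widetilde\Sigma^{1/2}$, where $\widetilde\Sigma$
approximates $A^\top A$ and the rows of $Z$ satisfy the Hanson-Wright
inequality.

Each row of such a sketch is a weighted sum of sampled rows of $A$. The proof
in \cite{D23} discards the entire sum when the sample covariance of those rows
is too large, and substitutes a vector built from a uniformly random
projection. This biases the covariance, so the result has to be whitened and
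the bias has to be estimated. The deviation of a quadratic form then splits
into four terms, each with its own argument.

In this work, we avoid the bias by examining the samples in order. We keep
every term up to and including the one that pushes the sample covariance over a
threshold, and we replace only the later terms, by random sign vectors. The
modified sum is a martingale whose increments have the same conditional
covariance as before. No whitening, bias estimate or random projection is
needed, and the textbook calculation for quadratic forms applies directly to
the modified sum. We obtain the main result of \cite{D23} with
\[
  \text{(Theorem \ref{t:main})}\qquad \widetilde\Sigma=A^\top A .
\]
All concentration estimates that we use are proved here.

\section{Main result: Hanson-Wright designs with exact covariance}
\label{s:main}

We first fix the terminology, which follows \cite{D23}. A real random variable
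$s$ is \emph{$R$-sub-gaussian} if $\E\exp(s^2/R^2)\le2$. A random vector $z$,
centered or not, is \emph{isotropic} if $\E[zz^\top]=I$. It satisfies the
\emph{Hanson-Wright inequality with constant $K$} if, for every non-zero real
square matrix $B$ and every $t>0$,
\begin{equation}\label{eq:hw}
  \Pr\big\{|z^\top Bz-\tr B|\ge t\big\}\le
  2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|B\|_F^2},\frac{t}{K^2\|B\|}\Big\}\Big).
\end{equation}
We take $c=1/256$. Any other absolute constant changes $K$ only by a constant
factor.

\begin{definition}[$p$-sparsified sub-gaussian sketch \cite{D23}]
Fix a distribution $p$ on $\{1,\dots,N\}$. Draw i.i.d.\ indices
$I_1,\dots,I_k\sim p$ and, independently, i.i.d.\ $O(1)$-sub-gaussian variables
$r_1,\dots,r_k$ with mean zero and variance one. An $n\times N$ matrix $S$ is a
$p$-sparsified sub-gaussian sketch with $k$ non-zeros per row if its rows are
independent copies of
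$\frac1{\sqrt n}\sum_{j=1}^k\frac{r_j}{\sqrt{kp_{I_j}}}\mathbf e_{I_j}^\top$.
\end{definition}

Let $a_i^\top$ be the $i$th row of $A$, and let
$\ell_i(A)=a_i^\top(A^\top A)^{-1}a_i$ be its leverage score. The quality of
$p$ is measured by $\mu=\max_i\ell_i(A)/p_i$, where $0/0=0$. We assume that
$\mu$ is finite. As the leverage scores sum to $d$, we have $\mu\ge d$.

\begin{theorem}[Main result]\label{t:main}
Let $A\in\R^{N\times d}$ have rank $d$, and let $S$ be an $n\times N$
$p$-sparsified sub-gaussian sketch with $k$ non-zeros per row. For every
$\delta\in(0,1)$, there is an $n\times d$ random matrix $Z$ such that
\[
  d_{\tv}\big(SA,\ \tfrac1{\sqrt n}Z(A^\top A)^{1/2}\big)\le\delta,
\]
and the rows of $Z$ are i.i.d., mean zero, isotropic, and satisfy
\eqref{eq:hw} with $K=O\big(1+\sqrt{\mu\log(2dn/\delta)/k}\,\big)$.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{D23} has $K=O(1+\sqrt{\mu\log(\mu n/\delta)/k})$ and, in
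place of $A^\top A$, a matrix $\widetilde\Sigma$ within a factor $1+\delta$ of
it in the positive semidefinite order. Theorem~\ref{t:main} implies that
statement for all values of the parameters. If $\mu\ge2$, then
$\log(2dn/\delta)\le2\log(\mu n/\delta)$. If $\mu<2$, the factor $2$ in our
logarithm adds only $O(1)$ to $K$. For $\delta\ge1$, a Gaussian $Z$ suffices.
\end{remark}

\section{Key technical result: A Hanson-Wright coupling for one row}
\label{s:key}

The rows of the sketch are independent, so it is enough to treat one of them.

\begin{theorem}\label{t:row}
Let $u_1,\dots,u_k\in\R^d$ be i.i.d.\ isotropic vectors with $\|u_j\|^2\le\mu$.
Let $r_1,\dots,r_k$ be $R$-sub-gaussian variables with mean zero and variance
one, independent of each other and of the $u_j$. Put
$x=\frac1{\sqrt k}\sum_{j=1}^kr_ju_j$. For every $\delta\in(0,1)$, one can
couple $x$ with a mean zero isotropic vector $z$ so that
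$\Pr\{z\ne x\}\le\delta$ and $z$ satisfies \eqref{eq:hw} with
\[
  K=O\Big(R\big(1+\sqrt{\mu\log(2d/\delta)/k}\,\big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{a:row}. The vector $z$ is the modified sum
described in the introduction, and we use two of its properties. First, each
term is isotropic given the previous ones, up to the scaling $1/\sqrt k$. This
makes $z$ isotropic and controls the diagonal terms in the expansion of
$z^\top Bz$. Second, given all the samples $u_j$, the terms are independent and
any sum of them is sub-gaussian. This controls the off-diagonal terms.

\paragraph{Proof of Theorem \ref{t:main}}
Let $\Sigma=A^\top A$ and $u_j=\Sigma^{-1/2}a_{I_j}/\sqrt{p_{I_j}}$. Then
\[
  \E[u_ju_j^\top]=\Sigma^{-1/2}\Big(\sum_i a_ia_i^\top\Big)\Sigma^{-1/2}=I
  \qquad\text{and}\qquad
  \|u_j\|^2=\ell_{I_j}(A)/p_{I_j}\le\mu .
\]
The rows of $\sqrt n\,SA\Sigma^{-1/2}$ are independent copies of $x^\top$, for
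$x$ as in Theorem~\ref{t:row} with $R=O(1)$. Apply that theorem with
$\delta/n$, take $n$ independent copies of the pair $(x,z)$, and let the copies
of $z^\top$ be the rows of $Z$. By the union bound,
$\sqrt n\,SA\Sigma^{-1/2}=Z$ with probability at least $1-\delta$. \qed

\medskip
The one-row result of \cite[Theorem~5]{D23} also allows unbounded samples.
Theorem~\ref{t:main} does not need this case, but it follows from
Theorem~\ref{t:row} by truncation (Appendix~\ref{a:unbounded}), again with
exact covariance.

\begin{corollary}\label{c:unbounded}
In Theorem~\ref{t:row}, replace the assumption $\|u_j\|^2\le\mu$ by the
assumption that $\|u_j\|$ is $M$-sub-gaussian. Then the conclusion holds with
$K=O\big(R(1+M\log(M/\delta)/\sqrt k)\big)$.
\end{corollary}

For samples $x_j$ with an invertible second moment matrix $\Sigma$, taking
$u_j=\Sigma^{-1/2}x_j$ gives \cite[Theorem~5]{D23} with
$\widetilde\Sigma=\Sigma$.

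\section{Background and related work}
\label{s:related}

\subsection{Origins of the argument}

From \cite{D23} we keep the reduction to one row, the use of the sample
covariance to detect bad samples, and the idea of substituting an auxiliary
isotropic vector when they occur. Our contribution is to make the substitution
sequentially, so that the covariance is exact and the quadratic form can be
analyzed in one pass.

The individual techniques are known. Stopping a martingale when its conditional
variance reaches a threshold, and continuing with random signs, is a device
used by Bolthausen \cite{B82} for the martingale central limit theorem. The
separation of diagonal and off-diagonal terms, with decoupling and Gaussian
comparison for the latter, follows the proof of the classical Hanson-Wright
inequality by Rudelson and Vershynin \cite{RV13} (see also
\cite[Chapter~6]{V18}). Our bound on the sample covariance,
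Lemma~\ref{l:cov}, is a weak form of the matrix Chernoff bound
\cite{AW02,T12}. Its proof uses the rank-one case of a trace comparison of
Boedihardjo \cite[Lemma~2.4]{B15}, for which the scalar H\"older inequality
is enough.

\subsection{Related work}

LESS embeddings were introduced in \cite{DLDM21}, together with a variance
bound for their quadratic forms called the restricted Bai-Silverstein
inequality. Higher-moment versions of that bound appear in \cite{GTD24}. These
results estimate moments of the sketch itself, whereas \cite{D23} constructs a
nearby design satisfying \eqref{eq:hw} for all $t$. That construction has been
applied to least squares, Lasso and low-rank approximation \cite{D23} and to
sketch-and-project methods \cite{DR22}; see \cite{DM24} for a survey. A
separate line of work treats vectors with independent coordinates, giving
Hanson-Wright inequalities for sparse vectors \cite{Z15,HWZ24} and with sharp
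constants \cite{S27}. We know of no earlier proof of the main theorem of
\cite{D23} other than the original one.

\section{Conclusions and open questions}

A sparse sketch agrees, with high probability, with a Hanson-Wright design that
has exactly the same covariance. The design comes from a stopping rule, and its
analysis takes one trace moment recursion and one moment generating function
bound. The latter relies on expanding a quadratic form, so it does not address
the stronger concentration properties discussed in \cite[Section~5.1]{D23}.

\paragraph{Open question.}
Suppose that the $r_j$ are random signs and $k\ge\mu$. For the vector $z$
constructed in Appendix~\ref{a:row}, is $f(z)-\E f(z)$ sub-gaussian for every
convex $1$-Lipschitz $f$, with a constant polylogarithmic in $2d/\delta$?

\appendix

\section{Notation and preliminaries}
\label{a:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for
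the Frobenius norm. Logarithms are natural. The only property of total
variation distance that we need is $d_{\tv}(X,Y)\le\Pr\{X\ne Y\}$ for any
coupling of $X$ and $Y$.

\paragraph{Scalar estimates.}
Taylor's theorem gives
\begin{equation}\label{eq:taylor}
  e^y\le1+y+\tfrac12y^2e^{|y|}\qquad\text{for all }y\in\R .
\end{equation}
The next two facts are standard, and we prove them to fix the constants.

\begin{lemma}\label{l:scalar}
If $s$ is $R$-sub-gaussian, then $\E[s^4e^{s^2/(2R^2)}]\le6R^4$. If also
$\E s=0$, then $\E e^{ts}\le e^{R^2t^2}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
Put $\xi=s^2/R^2$, so that $\E e^\xi\le2$. The first claim follows from
$\xi^2\le3e^{\xi/2}$. For the second, put $\alpha=R^2t^2$. By
\eqref{eq:taylor}, $|ts|\le(\alpha+\xi)/2$ and $\xi\le e^{\xi/2}$, we have
$\E e^{ts}\le1+\frac12\alpha e^{\alpha/2}\,\E[\xi e^{\xi/2}]
\le1+\alpha e^{\alpha/2}\le e^\alpha$.
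\end{proof}

\paragraph{Sample covariance.}
Let $u_1,\dots,u_k$ be as in Theorem~\ref{t:row}, and define
\[
  \rho=\frac\mu k,\qquad C_0=0,\qquad C_j=\frac1k\sum_{i=1}^ju_iu_i^\top .
\]

\begin{lemma}\label{l:cov}
For every integer $m\ge1$, we have $\Pr\{\|C_k\|>e(1+m\rho)\}\le de^{-m}$.
\end{lemma}
\begin{proof}
Write $C_k=H+vv^\top$, where $H=C_{k-1}$ and $v=u_k/\sqrt k$, so that
$\|v\|^2\le\rho$. We claim that, for every integer $q\ge1$,
\begin{equation}\label{eq:words}
  v^\top(H+vv^\top)^qv\le v^\top(H+\rho I)^qv .
\end{equation}
Fix $H$ and $v\ne0$. Diagonalizing $H$ shows that
$v^\top H^bv=\|v\|^2\,\E\xi^b$ for $b=0,1,\dots$, where $\xi\ge0$ is a random
variable supported on the eigenvalues of $H$. Expand the left side of
\eqref{eq:words}. Each of the $\binom qt$ terms with $t$ factors $vv^\top$ has,
for some $b_0+\dots+b_t=q-t$, the form
\[
  \prod_{i=0}^tv^\top H^{b_i}v=\|v\|^{2t+2}\prod_{i=0}^t\E\xi^{b_i}
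  \le\|v\|^{2t+2}\,\E\xi^{q-t}\le\rho^t\,v^\top H^{q-t}v,
\]
where we used H\"older's inequality. Summing these bounds proves
\eqref{eq:words}.

The $k$ samples are exchangeable, and $v$ is independent of $H$ with
$\E[vv^\top]=I/k$. Therefore
\[
  \E\tr C_k^{q+1}=k\,\E[v^\top C_k^qv]
  \le\E\tr(H+\rho I)^q\le\E\tr(C_k+\rho I)^q,
\]
the last step because adding $vv^\top$ does not decrease any eigenvalue.
So a uniformly chosen eigenvalue $\lambda$ of $C_k$ satisfies $\E\lambda=1$ and
$\E\lambda^{q+1}\le\E(\lambda+\rho)^q$. Minkowski's inequality and induction
give $\E\lambda^q\le(1+q\rho)^q$ for all $q\ge1$. Hence
$\E\|C_k\|^m\le d(1+m\rho)^m$, and Markov's inequality finishes the proof.
\end{proof}

\section{Hanson-Wright coupling: Proof of Theorem \ref{t:row}}
\label{a:row}

Set
\[
  m=\lceil\log(d/\delta)\rceil,\qquad L=e(1+m\rho),\qquad K^2=2R^2(L+\rho+1).
\]
This $K$ has the order stated in the theorem. Note that
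$d=\E\|u_1\|^2\le\mu$. Also, $e^{1/R^2}\le\E e^{r_1^2/R^2}\le2$ by Jensen's
inequality, so $R\ge1$ and the constant $1$ is $R$-sub-gaussian.

\paragraph{The construction.}
Let $\varepsilon_1,\dots,\varepsilon_k$ be uniform on $\{-1,1\}^d$, independent
of each other and of everything else. Define
\[
  (s_j,w_j)=
  \begin{cases}
    (r_j,u_j)&\text{if }\|C_{j-1}\|\le L,\\
    (1,\varepsilon_j)&\text{otherwise,}
  \end{cases}
  \qquad\quad y_j=\frac{s_jw_j}{\sqrt k},\qquad\quad z=\sum_{j=1}^ky_j .
\]
Since $\|C_j\|$ is non-decreasing in $j$, the first case holds exactly for
$j=1,\dots,\tau$, where $\tau\ge1$ is determined by $U=(u_1,\dots,u_k)$. If
$\|C_k\|\le L$, then $\tau=k$ and $z=x$. So Lemma~\ref{l:cov} gives
$\Pr\{z\ne x\}\le\delta$.

Write $\E_{j-1}$ for expectation given the past
$(u_i,r_i,\varepsilon_i)_{i<j}$. The past determines which case applies at step
$j$. In either case, given the past, $s_j$ and $w_j$ are independent, $s_j$ is
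$R$-sub-gaussian with second moment one, and $w_j$ is isotropic with
$\|w_j\|^2\le\mu$. Moreover,
\[
  \E_{j-1}[y_j]=0\qquad\text{and}\qquad\E_{j-1}[y_jy_j^\top]=I/k .
\]
Thus the $y_j$ are martingale differences, and $z$ is mean zero and isotropic.

Given $U$ instead, the $y_j$ are independent. For $\theta\in\R^d$, the quantity
$\log\E[e^{\theta^\top y_j}\mid U]$ is at most $R^2(\theta^\top u_j)^2/k$ if
$j\le\tau$, by Lemma~\ref{l:scalar}. It is at most $\|\theta\|^2/(2k)$ if
$j>\tau$, because $\cosh t\le e^{t^2/2}$. The stopping rule ensures that
$\|C_\tau\|\le\|C_{\tau-1}\|+\rho\le L+\rho$. Hence, for every
$J\subseteq\{1,\dots,k\}$, the sum $z_J=\sum_{j\in J}y_j$ satisfies
\begin{equation}\label{eq:subg}
  \E\big[e^{\theta^\top z_J}\mid U\big]
  \le e^{R^2\theta^\top C_\tau\theta+\|\theta\|^2/2}
  \le e^{K^2\|\theta\|^2/2}=\E\,e^{K\theta^\top g},
\end{equation}
where $g$ is an independent standard Gaussian vector in $\R^d$.

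It remains to prove \eqref{eq:hw}. First let $B$ be any real $d\times d$ matrix
with $K^2\|B\|\le1/6$, and write
\[
  z^\top Bz-\tr B=D+Q,\qquad
  D=\sum_jy_j^\top By_j-\tr B,\qquad Q=\sum_{i\ne j}y_i^\top By_j .
\]

\paragraph{Diagonal terms.}
Let $Y_j=y_j^\top By_j=s_j^2\,w_j^\top Bw_j/k$. Then $\E_{j-1}Y_j=\tr B/k$, and
\[
  |Y_j|\le s_j^2\rho\|B\|\le\frac{s_j^2}{2R^2},\qquad
  \E_{j-1}\big[(w_j^\top Bw_j)^2\big]\le\mu\,\E_{j-1}\|Bw_j\|^2=\mu\|B\|_F^2 .
\]
By \eqref{eq:taylor} and Lemma~\ref{l:scalar},
\[
  \E_{j-1}e^{Y_j}
  \le1+\frac{\tr B}k+\frac{\mu\|B\|_F^2}{2k^2}\,
     \E_{j-1}\big[s_j^4e^{s_j^2/(2R^2)}\big]
  \le\exp\Big(\frac{\tr B+3R^4\rho\|B\|_F^2}k\Big).
\]
Applying this for $j=k,\dots,1$ and using $3R^4\rho\le K^4$, we get
$\E e^D\le\exp(K^4\|B\|_F^2)$.

\paragraph{Off-diagonal terms.}
For $i\ne j$, one quarter of the sets $J\subseteq\{1,\dots,k\}$ contain $i$ but
not $j$. So $Q$ is the average of $4z_J^\top Bz_{J^c}$ over all $J$. Given $U$,
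the vectors $z_J$ and $z_{J^c}$ are independent, so we may apply
\eqref{eq:subg} first to $z_J$ and then to $z_{J^c}$. With $\sigma_i$ denoting
the singular values of $B$, this gives
\[
  \E\,e^{4z_J^\top Bz_{J^c}}
  \le\E\,e^{4Kg^\top Bz_{J^c}}
  \le\E\,e^{8K^4\|B^\top g\|^2}
  =\prod_{i=1}^d(1-16K^4\sigma_i^2)^{-1/2}
  \le e^{16K^4\|B\|_F^2}.
\]
The last step uses $16K^4\sigma_i^2\le1/2$ and $(1-y)^{-1/2}\le e^y$ on
$[0,1/2]$. By convexity, $\E e^Q\le\exp(16K^4\|B\|_F^2)$.

\paragraph{The tail bound.}
The two estimates give
$\E e^{(D+Q)/2}\le\frac12(\E e^D+\E e^Q)\le\exp(16K^4\|B\|_F^2)$.
For an arbitrary $B\ne0$, apply this to the matrix $2\lambda B$:
\[
  \E\,e^{\lambda(z^\top Bz-\tr B)}\le e^{64\lambda^2K^4\|B\|_F^2}
  \qquad\text{whenever}\quad|\lambda|\le\frac1{12K^2\|B\|}.
\]
Choose
$\lambda=\min\big\{t/(128K^4\|B\|_F^2),\ 1/(12K^2\|B\|)\big\}$.
Markov's inequality, used with $\lambda$ and with $-\lambda$, yields
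$\Pr\{|z^\top Bz-\tr B|\ge t\}\le2e^{-\lambda t/2}$. This implies
\eqref{eq:hw} with $c=1/256$. \qed

\section{Unbounded samples: Proof of Corollary \ref{c:unbounded}}
\label{a:unbounded}

We couple $u=u_1$ with a bounded isotropic vector $u'$. By Jensen's inequality,
$d\le M^2\log2$, and in particular $M>1.2$. Set
\[
  \eta=\frac\delta{4k},\qquad
  \mu=2M^2\log(2M^2/\eta)\ge d+1,\qquad
  \bar u=u\,\mathbf 1\{\|u\|^2\le\mu\}.
\]
When $\xi=\|u\|^2/M^2$ exceeds $\mu/M^2$, we have
$\xi\le e^{\xi/2}\le e^{\xi-\mu/(2M^2)}$. Therefore
\[
  \Pr\{\bar u\ne u\}\le\E\big[\|u\|^2\,\mathbf 1\{\|u\|^2>\mu\}\big]
  \le2M^2e^{-\mu/(2M^2)}=\eta .
\]
It follows that the positive semidefinite matrix
$T=\big(I-(1-\eta)\E[\bar u\bar u^\top]\big)/\eta$ has
$\tr T\le(d-(1-\eta)(d-\eta))/\eta\le d+1$. Take an eigendecomposition
$T=\sum_i\lambda_if_if_i^\top$, and let $h=\sum_i\pm\sqrt{\lambda_i}f_i$ with
independent random signs. Then $\E[hh^\top]=T$ and $\|h\|^2=\tr T\le\mu$.

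Using an independent coin, let $u'=h$ with probability $\eta$ and $u'=\bar u$
otherwise. Then $u'$ is isotropic, $\|u'\|^2\le\mu$, and
$\Pr\{u'\ne u\}\le2\eta$. Making this replacement independently for every $u_j$
changes $x$ with probability at most $2k\eta=\delta/2$. Now apply
Theorem~\ref{t:row} to the new samples with failure probability $\delta/2$.
This gives the required coupling, with
$K^2=O\big(R^2(1+\mu\log(4d/\delta)/k)\big)$.

To simplify this bound, put $\gamma=\log(M/\delta)>\log1.2$ and
$\beta=M^2\gamma$. Then $\mu\log(4d/\delta)=O(\beta(\gamma+\log k))$ and
$\log k\le\log\beta+k/\beta\le3\gamma+k/\beta$. Hence
$K^2=O\big(R^2(1+M^2\gamma^2/k)\big)$, as claimed. \qed

\end{document}
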